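# APPROXIMATING THE SPARSEST SOLUTION OF A Z-TENSOR COMPLEMENTARITY PROBLEM: A LONG-STEP NEWTON METHOD AND A CONDITIONAL LOWER BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the cost of approximating the least solution $x^*$, which is a sparsest solution, of a feasible complementarity problem with a Z-tensor of order $m$, dimension $n$ and constant vector $q$. Suppose that a known number $U$ bounds the data and that the positive numbers among the $(x_i^*)^{m-1}$ lie in $[1/U,U]$. We compute a vector $0\le x\le x^*$ with residual at most $\varepsilon$ from $O((1+\nu)\log(nU/\varepsilon))$ diagonally dominant linear systems, where $\nu$ counts the indices with $x_i^*>0$ and $q_i>0$. No system is larger than the support of $x^*$. When $q\le0$, the number of systems is $O(\log(U/\varepsilon))$, independently of $n$ and $m$, and the expected number of arithmetic operations is nearly linear in the size of the sparse input. As a consequence, the spectral radius of any symmetric nonnegative tensor can be approximated to high accuracy at nearly linear cost. For general $q$, we show that the linear dependence on $\nu$ cannot be lowered to a smaller power, already for order three, unless the $k$-cycle hypothesis of fine-grained complexity fails.

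**Key words:** *tensor complementarity problem, Z-tensor, sparse solution, Newton method, computational complexity*

**Mathematics Subject Classification:** *90C33, 15A69, 65H10, 68Q25*

## 1 Introduction

For a real tensor $\mathcal A=(a_{i_1\cdots i_m})$ of order $m\ge2$ and dimension $n$, put
$$(\mathcal Ax^{m-1})_i:=\sum_{i_2,\dots,i_m}a_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m}.$$
The *tensor complementarity problem* TCP$(\mathcal A,q)$ asks for a vector $x\in\mathbb R^n$ with
$$x\ge0,\qquad \mathcal Ax^{m-1}+q\ge0,\qquad x^\top(\mathcal Ax^{m-1}+q)=0 .$$
The case $m=2$ is the linear complementarity problem. We write FEA$(\mathcal A,q)$ for the set defined by the two inequalities. If $\mathcal A$ is a Z-tensor and this set is nonempty, it has a least element $x^*$. This element solves the problem and is a sparsest solution [12, 17, 20].

For Z-matrices, Chandrasekaran [5] computed $x^*$ by enlarging its known support step by step. Li, Huang and Dai [16] gave a lower-dimensional version of this method, emphasized that its cost is governed by the number $\mu$ of nonzero components of $x^*$, and proposed extending the approach to tensors. For Z-tensors and $q\le0$, Luo, Qi and Xiu [17] reduced the sparsest solution to a polynomial program. Xie, Li and Xu [22] gave an iterative method for the least solution; see also [15] for a method based on lower-dimensional tensor equations.

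The basic subproblem is the multilinear system $\mathcal Ax^{m-1}=b$, for which there are convergent splitting, homotopy and Newton methods [9, 13, 14]. When $b>0$, it can also be treated by geometric programming, as can the spectral radius of a nonnegative tensor [11]. The standard interior point bound then grows like the square root of the number of monomials. For matrices much more is known. M-matrix systems and Perron vectors can be computed in nearly linear time [1, 7, 8], and so can solutions of complementarity problems with graph Laplacians [6]. For symmetric M-matrices, Vladu [21] obtained an interior point method with $\widetilde O(n^{1/3})$ steps. We know of no published nearly linear bound for multilinear systems of order $m\ge3$.

This paper asks how many sparse linear systems a sparsest solution costs for a general Z-tensor. Let $N$ be the number of nonzero entries of $\mathcal A$. Our contributions are the following.

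(i) We prove that Newton's method for the lower-dimensional equations, started above the root, converges quadratically within a componentwise relative distance that is an absolute constant (Theorem 3.2). The constant does not depend on the dimension, the order or the conditioning.

(ii) Under the range condition in Assumption 2.5, we approximate $x^*$ from below with residual $\varepsilon$ using $O((1+\nu)\log(nU/\varepsilon))$ linear systems of dimension at most $\mu$ (Theorem 4.2). For $q\le0$ we have $\nu=0$, and the expected cost is $(n+mN)\log^{O(1)}(nU/\varepsilon)$. The spectral radius of a symmetric nonnegative tensor is approximated at nearly linear cost with no range condition (Corollary 4.4).

(iii) We reduce the detection of directed cycles to problems of order three (Theorem 5.1). Under the $k$-cycle hypothesis, no algorithm for general $q$ has cost $(n+N)^{2-\tau}\log^{O(1)}(U/\varepsilon)$ for a constant $\tau>0$. Since $\nu\le n$, the exponent of $\nu$ in (ii) is then best possible.

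Several ingredients have precedents. The outer iteration follows [5, 16, 20]. The variables $y_i=x_i^{m-1}$ are customary for multilinear systems; see [14]. The summation argument in Theorem 3.2 is a form of the total variance argument for Markov decision processes [3]. Newton bounds of a related kind are known for the convex polynomial systems of branching processes [10]. The stage-by-stage structure of our reduction resembles lower bounds for incremental graph algorithms [18].

Section 2 collects definitions and quoted results. Section 3 treats the lower-dimensional equations, and Section 4 the complementarity problem. Section 5 proves the lower bound, and Section 6 concludes.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and use $\mathbf 1$ for the all-ones vector. Inequalities, products, quotients and powers of vectors are componentwise. Tensors are given as lists of nonzero entries. An *operation* is a real arithmetic operation, a comparison, or the extraction of a square root or an $(m-1)$-th root. All exponents written $O(1)$ are absolute constants.

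**Definition 2.1.** A tensor is a *Z-tensor* if all its entries other than the diagonal entries $a_{i\cdots i}$ are nonpositive. A map $F:\mathbb R^n_+\to\mathbb R^n$ is a *Z-function* if $u\le v$ and $u_i=v_i$ imply $F_i(u)\ge F_i(v)$.

**Theorem 2.2** ([20])**.** *Let $F$ be a continuous Z-function. If $\{u\ge0:F(u)\ge0\}$ is nonempty, then it has a least element $u^*$, and $u_i^*F_i(u^*)=0$ for all $i$.*

Let $\mathcal A$ be a Z-tensor, and put $a_i=a_{i\cdots i}$ and $y=x^{m-1}$. Then
$$(\mathcal Ax^{m-1})_i=a_iy_i-G_i(y),\tag{2.1}$$
where $G_i$ is a sum of *terms*
$$g(y)=b\prod_jy_j^{\alpha_j},\qquad b>0,\quad\alpha\ge0,\quad\sum_j\alpha_j=1.\tag{2.2}$$
There is one term for each nonzero off-diagonal entry in row $i$. Each $G_i$ is continuous, nondecreasing, concave and positively homogeneous of degree one. In particular, Theorem 2.2 applies. We denote the least solution by $x^*$ and put $y^*=(x^*)^{m-1}$.

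**Definition 2.3.** A vector $x$ is an *$\varepsilon$-least solution* of TCP$(\mathcal A,q)$ if
$$0\le x\le x^*,\qquad \mathcal Ax^{m-1}+q\ge-\varepsilon\mathbf 1,\qquad(\mathcal Ax^{m-1}+q)_i\le\varepsilon\ \text{ whenever }x_i>0 .$$

**Remark 2.4.** An $\varepsilon$-least solution lies between the least solutions for $q+\varepsilon\mathbf 1$ and for $q$, and its support is contained in that of $x^*$. As $\varepsilon\to0$, every limit point of such vectors is feasible and at most $x^*$, so it equals $x^*$. Hence the supports agree for all sufficiently small $\varepsilon$.

**Assumption 2.5.** The tensor $\mathcal A$ is a Z-tensor and FEA$(\mathcal A,q)\ne\emptyset$. We are given a number $U\ge2$ and a set $\Theta$ with $\{i:q_i>0\}\subseteq\Theta\subseteq[n]$, such that:

(a) $\sum_{i_2,\dots,i_m}|a_{ii_2\cdots i_m}|\le U$, $|q_i|\le U$ and $y_i^*\le U$ for all $i$;

(b) for each $i\notin\Theta$, either $y_i^*=0$ or $y_i^*\ge1/U$.

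We put $\mu=|\operatorname{supp}x^*|$ and $\nu=|\Theta\cap\operatorname{supp}x^*|$. The abstract and the introduction refer to the choice $\Theta=\{i:q_i>0\}$. The choice $\Theta=[n]$ removes condition (b) and gives $\nu=\mu$.

For weights $\alpha$ as in (2.2), write $\operatorname{Var}_\alpha(t)=\sum_j\alpha_jt_j^2-(\sum_j\alpha_jt_j)^2$.

**Theorem 2.6** ([4])**.** *If $0<\ell\le t_j\le\ell'$ for all $j$, then*
$$\frac{\operatorname{Var}_\alpha(t)}{2\ell'}\le\sum_j\alpha_jt_j-\prod_jt_j^{\alpha_j}\le\frac{\operatorname{Var}_\alpha(t)}{2\ell}.$$

**Theorem 2.7** ([7, 8]; see also [1])**.** *Let $M$ be an $s\times s$ Z-matrix with $K$ nonzero entries, diagonal entries at most $\beta$, and row sums at least $\delta>0$. Given $b$ and $\xi\in(0,1)$, a randomized algorithm finds $h$ with $\|Mh-b\|_\infty\le\xi\|b\|_\infty$ in an expected number of $K\log^{O(1)}(2s\beta/(\delta\xi))$ operations.*

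The cited solvers succeed with high probability. The form above follows by checking the residual and repeating. We also use the standard fact that a Z-matrix with positive row sums has a nonnegative inverse.

## 3 A Newton Method for the Lower-Dimensional Equations

Throughout this section, vectors are indexed by a nonempty set $S$, and
$$f(y)=Dy-G(y)+\tilde q,\qquad y\ge0 .$$
Here $D$ is diagonal and each $G_i$ is a sum of terms (2.2). We assume
$$U\ge2,\qquad0<D_{ii}\le2U,\qquad G(\mathbf 1)\le U\mathbf 1,\qquad\|\tilde q\|_\infty\le2U .$$
We are given $\delta\in(0,1]$ and a vector $p$, and we assume that some unknown vector $v$ exists with
$$\frac{\delta}{2U}\mathbf 1\le p\le v\le U\mathbf 1,\qquad f(p)\le-\delta\mathbf 1,\qquad f(v)\ge0.\tag{3.1}$$

The map $f$ is a Z-function with convex components. For $0\le y\le U\mathbf 1$ and $0\le\eta\le1$, monotonicity and homogeneity of $G$ give
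$$-f(y)\le2U^2\mathbf 1,\qquad\|f(y')-f(y)\|_\infty\le3U^2\eta\quad\text{if }(1-\eta)y\le y'\le(1+\eta)y.\tag{3.2}$$

We follow the roots of
$$F_c(z):=f(p+z)+z^2/c,\qquad z\ge0,$$
as the parameter $c>0$ increases. Each $F_c$ is a continuous Z-function with convex components, and $F_c(0)\le-\delta\mathbf 1$.

**Lemma 3.1.** *For each $c>0$ there is a vector $z_c>0$ with $F_c(z_c)=0$ such that, for every $u\ge0$,*
$$F_c(u)\le0\ \Rightarrow\ u\le z_c,\qquad F_c(u)\ge0\ \Rightarrow\ u\ge z_c .$$
*In particular, $z_c\le v-p$, and $z_c$ is nondecreasing in $c$.*

*Proof.* Since $F_c(v-p)\ge0$, Theorem 2.2 gives a least vector $z_c\ge0$ with $F_c(z_c)\ge0$. If $(z_c)_i=0$, then $F_{c,i}(z_c)\le F_{c,i}(0)<0$, which is impossible. Thus $z_c>0$, and complementarity gives $F_c(z_c)=0$.

Suppose that $F_c(u)\le0$ and $u\not\le z_c$. Choose $t\in(0,1)$ such that $tu\le z_c$ with equality in some component $i$. Then
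$$0=F_{c,i}(z_c)\le F_{c,i}(tu)\le tF_{c,i}(u)+(1-t)F_{c,i}(0)<0,$$
a contradiction. Finally, $F_{c'}(z_c)\le0$ for $c'\ge c$, so $z_c\le z_{c'}$. ∎

For $0<\lambda<1$, call a pair $(c,z)$ *$\lambda$-centered* if
$$z\ge0,\qquad F_c(z)\ge0,\qquad(1-\lambda)z\le z_c .$$
By Lemma 3.1, such a pair satisfies $z\ge z_c>0$. We use the scaled Jacobian $M:=F_c'(z)\operatorname{diag}(z)$. The Newton iterate is $z(\mathbf 1-h)$, where $Mh=F_c(z)$.

The next theorem is the main estimate of the paper.

**Theorem 3.2.** *Let $(c,z)$ be $\lambda$-centered. Then $M$ is a Z-matrix with $M\mathbf 1\ge F_c(z)+\delta\mathbf 1$, and the Newton iterate $z^{\rm N}$ satisfies*
$$0\le z^{\rm N}-z_c\le\frac{3\lambda^2}{2(1-\lambda)}\,z .$$

*Proof.* Put $Y=p+z$ and $s=z/Y$, so that $0<s<\mathbf 1$. Below, $\sum_g$ runs over the terms of $G_i$, and $\alpha$ is the exponent vector of $g$. Define
$$\pi_{ij}=\sum_gg(Y)\alpha_js_j\ge0,\qquad\kappa=M\mathbf 1 .$$
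For $j\ne i$ we have $M_{ij}=-\pi_{ij}$. Hence $M$ is a Z-matrix, and
$$(Mh)_i=\kappa_ih_i+\sum_j\pi_{ij}(h_i-h_j)\qquad\text{for every }h.\tag{3.3}$$

For $0\le h\le\mathbf 1$, consider the linearization error
$$R(h):=F_c(z-zh)-F_c(z)+Mh\ge0 .$$
Direct computation gives
$$R_i(h)=\frac{z_i^2h_i^2}{c}+\sum_gg(Y)\,\Delta_\alpha(sh),\qquad\Delta_\alpha(t):=\sum_j\alpha_j(1-t_j)-\prod_j(1-t_j)^{\alpha_j}.\tag{3.4}$$

We evaluate $R$ at two points. Taking $h=\mathbf 1$ gives
$$\kappa=R(\mathbf 1)+F_c(z)-F_c(0)\ge R(\mathbf 1)+F_c(z)+\delta\mathbf 1.\tag{3.5}$$
This proves the first assertion and shows that $M^{-1}\ge0$. Next, let $e=(z-z_c)/z$, so that $0\le e\le\lambda\mathbf 1$. Taking $h=e$ gives
$$Me=F_c(z)+R(e)\ge0.\tag{3.16}$$

We now compare $R(e)$ with $R(\mathbf 1)$. By Theorem 2.6,
$$\Delta_\alpha(s)\ge\tfrac12\operatorname{Var}_\alpha(s),\qquad\Delta_\alpha(se)\le\frac{\operatorname{Var}_\alpha(se)}{2(1-\lambda)}.$$
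Fix $i$ and write $se=s(e-e_i\mathbf 1)+e_is$. The triangle inequality for standard deviations, the inequality $(a+b)^2\le3a^2+\frac32b^2$, and $s_j^2\le s_j$ give
$$\operatorname{Var}_\alpha(se)\le3\sum_j\alpha_js_j(e_j-e_i)^2+\tfrac32e_i^2\operatorname{Var}_\alpha(s)\le3\Big(\sum_j\alpha_js_j(e_j-e_i)^2+e_i^2\Delta_\alpha(s)\Big).$$
Put $C=3/(2(1-\lambda))\ge1$. Substituting in (3.4), and using $R_i(\mathbf 1)\le\kappa_i$ from (3.5), we obtain
$$R_i(e)\le C\Big(\kappa_ie_i^2+\sum_j\pi_{ij}(e_i-e_j)^2\Big)=C\big(2e_i(Me)_i-(Me^2)_i\big).$$
The equality follows by applying (3.3) to $e$ and to $e^2$.

Since $Me\ge0$ and $e\le\lambda\mathbf 1$, it follows that $R(e)\le CM(2\lambda e-e^2)$. Multiplying by $M^{-1}\ge0$ yields
$$0\le M^{-1}R(e)\le C(2\lambda e-e^2)\le C\lambda^2\mathbf 1 .$$
Finally, $h=M^{-1}F_c(z)=e-M^{-1}R(e)$, so $z^{\rm N}-z_c=z(e-h)=z\,M^{-1}R(e)$. ∎

One inexact Newton step therefore allows $c$ to grow by a constant factor.

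**Lemma 3.3.** *Let $(c,z)$ be $\lambda$-centered with $\lambda\le1/10$, and suppose that $\|M\tilde h-F_c(z)\|_\infty\le\lambda\delta/10$. Put $\tilde z=z(\mathbf 1-\tilde h)$ and $\theta=1+\lambda/8$. Then $(\theta c,\theta\tilde z)$ is $(\lambda/2)$-centered.*

*Proof.* Since $M^{-1}\ge0$ and $M\mathbf 1\ge\delta\mathbf 1$, we have $|\tilde z-z^{\rm N}|\le(\lambda/10)z$. Theorem 3.2 and $z_c\le z\le\frac{10}9z_c$ give $\tilde z>0$ and
$$\tilde z\le z_c+\Big(\frac\lambda6+\frac\lambda{10}\Big)z\le(1+0.3\lambda)z_c .$$
Hence $\theta\tilde z\le(1+\lambda/2)z_c\le(1+\lambda/2)z_{\theta c}$, which implies $(1-\lambda/2)\theta\tilde z\le z_{\theta c}$.

By convexity, $F_c(\tilde z)\ge F_c(z)-M\tilde h\ge-(\lambda\delta/10)\mathbf 1$. Convexity also gives $f(p+\theta\tilde z)\ge\theta f(p+\tilde z)-(\theta-1)f(p)$. Therefore
$$F_{\theta c}(\theta\tilde z)\ge\theta F_c(\tilde z)+(\theta-1)\delta\mathbf 1\ge\lambda\delta\Big(\frac18-\frac\theta{10}\Big)\mathbf 1\ge0 .\qquad∎$$

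**Algorithm 3.4.** (Long-step Newton method)

(S0) Set $r=-f(p)$, $\eta=\delta/(60U^2)$, $c=\min_i(\eta p_i)^2/(2r_i)$, $z=1.05\sqrt{cr}$ and $\lambda=1/10$.

(S1) Find $\tilde h$ with $\|M\tilde h-F_c(z)\|_\infty\le\lambda\delta/10$. Replace $z$ by $(1+\lambda/8)z(\mathbf 1-\tilde h)$ and $c$ by $(1+\lambda/8)c$.

(S2) If $c\ge2U^2/\delta$, halve $\lambda$. If now $\lambda\le\delta/(6U^2)$, return $y=p+(1-\lambda)z$. Otherwise go to (S1).

**Theorem 3.5.** *Under the assumptions of this section, Algorithm 3.4 stops after $O(\log(U/\delta))$ iterations and returns $y$ with*
$$p\le y\le v,\qquad\|f(y)\|_\infty\le\delta .$$
*If $G$ has $K$ terms, each involving at most $m-1$ variables with exponents that are multiples of $1/(m-1)$, the expected cost is $m(K+|S|)\log^{O(1)}(|S|U/\delta)$ operations.*

*Proof.* Initially $z\le\eta p$. By (3.2), the values of $f$ at $p+z$ and at $p+0.9z$ differ from $-r$ by at most $\delta/20$ in each component. Since $r\ge\delta\mathbf 1$,
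$$F_c(z)\ge(1.05^2-1-0.05)r\ge0,\qquad F_c(0.9z)\le(0.945^2-1+0.05)r\le0 .$$
By Lemma 3.1, the initial pair is $(1/10)$-centered. By Lemma 3.3, the pair remains $\lambda$-centered throughout.

Since $r\le2U^2\mathbf 1$ and $p\ge\delta\mathbf 1/(2U)$, the initial value of $c$ is at least $(\delta/U)^{O(1)}$. It grows by the factor $81/80$ in each iteration until it reaches $2U^2/\delta$. After that, $\lambda$ is halved in each iteration. This proves the iteration bound.

At termination, put $y_c=p+z_c\le v$. Then $p\le y$, $(1-\lambda)y_c\le y\le y_c$, and $f(y_c)=-z_c^2/c$. By (3.2),
$$\|f(y)\|_\infty\le U^2/c+3U^2\lambda\le\delta .$$

In each iteration, $z\le\frac{10}9z_c$, $z_c\le U\mathbf 1$ and $z_c^2/c=-f(p+z_c)\le2U^2\mathbf 1$. Hence
$$M_{ii}\le D_{ii}z_i+2z_i^2/c\le8U^2 .$$
The row sums of $M$ are at least $\delta$, and $0\le F_c(z)\le M\mathbf 1\le8U^2\mathbf 1$. The system has $O(m(K+|S|))$ nonzero entries and can be formed in that many operations. Theorem 2.7 now gives the cost. ∎

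## 4 An Iterative Method for the Least Solution

We return to TCP$(\mathcal A,q)$ in the form (2.1). The method maintains a set $S$ of indices known to lie in the support of $x^*$. Vectors indexed by $S$ are extended by zero.

An index in $\Theta$ enters $S$ when its constraint is violated by more than $\varepsilon$. The other indices enter by a combinatorial test. A small shift of the equations, increased in every phase, makes the previous point an admissible start for Algorithm 3.4.

**Algorithm 4.1.** (Lower-dimensional Newton method)

(S0) Given $\varepsilon\in(0,1]$, set
$$\sigma=\varepsilon/U,\qquad\delta=\frac{\sigma^2}{2(1+|\Theta|)},\qquad S=\emptyset,\qquad y=0,\qquad k=0 .$$

(S1) Add to $S$ every $i\in\Theta\setminus S$ with $G_i(y)-q_i>\varepsilon$. Then, as long as possible, add an index $i\notin S\cup\Theta$ such that either $q_i<0$ or some term of $G_i$ has all its variables in $S$. If no index was added in this step, return $x=y^{1/(m-1)}$.

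(S2) Increase $k$ by one. Put $p_i=\delta/(2U)$ for the indices just added, and $p_i=y_i$ for the other indices in $S$. Apply Algorithm 3.4 to
$$f^k_i(u):=(a_i+\sigma)u_i-G_i(u)+q_i-2k\delta,\qquad i\in S,\quad u\in\mathbb R^S_+ .$$
Let $y$ be its output, and go to (S1).

Let $N_*\le N$ be the number of nonzero entries $a_{ii_2\cdots i_m}$ for which $i_2,\dots,i_m$ all belong to $\operatorname{supp}x^*$.

**Theorem 4.2.** *Under Assumption 2.5, Algorithm 4.1 returns an $\varepsilon$-least solution. It solves*
$$O\Big((1+\nu)\log\frac{(1+|\Theta|)U}{\varepsilon}\Big)$$
*strictly diagonally dominant linear systems, each of dimension at most $\mu$. Its expected number of operations is*
$$O(n+mN)+(1+\nu)\,mN_*\log^{O(1)}(nU/\varepsilon).$$

*Proof.* After the first execution of (S1), no further index outside $\Theta$ can enter until an index of $\Theta$ enters. Thus every phase after the first adds an index of $\Theta$, and $k\le1+|\Theta|$.

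We prove by induction that after phase $k$,
$$y\le y^*,\qquad\text{and for }i\in S:\quad a_i>0,\quad y_i^*\ge\sigma,\quad y_i\ge\frac\delta{2U},\quad|f^k_i(y)|\le\delta.\tag{4.1}$$
This holds trivially for $k=0$.

Consider the indices added at the beginning of phase $k$, in the order in which they enter. If $i\in\Theta$, then
$$a_iy_i^*\ge G_i(y^*)-q_i\ge G_i(y)-q_i>\varepsilon .$$
So $a_i>0$ and $y_i^*\ge\varepsilon/U=\sigma$. If $i\notin\Theta$, then $q_i\le0$. Since all indices already in $S$ belong to the support of $y^*$, the test in (S1) gives $a_iy_i^*\ge G_i(y^*)-q_i>0$. So $a_i>0$, and Assumption 2.5(b) gives $y_i^*\ge1/U\ge\sigma$.

We next verify (3.1) for $f^k$, with $v=y^*_S$. The bounds on $D$, $G$ and $\tilde q$ required in Section 3 follow from Assumption 2.5(a) and $2k\delta\le\sigma^2\le1$. We have $y\le p$ and $\delta\mathbf 1/(2U)\le p\le v\le U\mathbf 1$.

For an old index $i$, the Z-property gives
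$$f_i^k(p)\le f_i^{k-1}(y)-2\delta\le-\delta .$$
For a new index $i$, we have $G_i(p)-q_i\ge0$ and $(a_i+\sigma)p_i\le\delta$, so again $f_i^k(p)\le-\delta$. Finally, for $i\in S$,
$$f_i^k(v)\ge\big(a_iy_i^*-G_i(y^*)+q_i\big)+\sigma y_i^*-2k\delta\ge\sigma^2-2k\delta\ge0 .$$
Theorem 3.5 therefore applies and proves (4.1). In particular, $S\subseteq\operatorname{supp}x^*$, and there are at most $1+\nu$ phases.

At termination, put $w=\mathcal Ax^{m-1}+q$. For $i\in S$,
$$w_i=f_i^k(y)-\sigma y_i+2k\delta\in[-\varepsilon,\ \delta+\sigma^2]\subseteq[-\varepsilon,\varepsilon].$$
For $i\in\Theta\setminus S$, the stopping test gives $w_i=q_i-G_i(y)\ge-\varepsilon$. For $i\notin S\cup\Theta$, we have $q_i=0$ and $G_i(y)=0$, so $w_i=0$. Together with $y\le y^*$, this shows that $x$ is an $\varepsilon$-least solution.

To implement (S1), keep for each term the number of its variables outside $S$. These counters cost $O(n+mN)$ operations over the whole run. All other work involves only diagonal entries indexed by $S$ and terms whose variables lie in $S$. There are at most $N_*$ of these. Theorem 3.5 gives the stated bounds. ∎

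The case $q\le0$ is the setting of [17], and it includes the multilinear systems of [9].

**Corollary 4.3.** *Let $q=-b\le0$, and suppose that Assumption 2.5 holds with $\Theta=\emptyset$. Then Algorithm 4.1 uses $O(\log(U/\varepsilon))$ linear systems and an expected number of $(n+mN)\log^{O(1)}(nU/\varepsilon)$ operations. Its output satisfies*
$$0\le x\le x^*,\qquad\operatorname{supp}x=\operatorname{supp}x^*,\qquad\|\mathcal Ax^{m-1}-b\|_\infty\le\varepsilon .$$
*If $b\ge\beta\mathbf 1$ with $\varepsilon<\beta\le1$, then condition (b) of the assumption follows from condition (a) after $U$ is replaced by $U/\beta$, and $(1-\varepsilon/\beta)y^*\le x^{m-1}\le y^*$.*

*Proof.* The cost and the residual bound follow from Theorem 4.2 and its proof. For the final set $S$, the vector $y^*_S$ extended by zero is feasible. Indeed, the rows in $S$ remain satisfied, and the other rows vanish. By minimality, $\operatorname{supp}x^*\subseteq S$. The reverse inclusion and $\operatorname{supp}x=S$ follow from (4.1).

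If $b\ge\beta\mathbf 1$, then $a_iy_i^*\ge\beta$, so $y_i^*\ge\beta/U$. Moreover, $\mathcal Ax^{m-1}\ge(1-\varepsilon/\beta)b$. By homogeneity, $y/(1-\varepsilon/\beta)$ is feasible, and hence at least $y^*$. ∎

For a symmetric nonnegative tensor $\mathcal B$, the spectral radius is
$$\rho=\max\{u^\top\mathcal Bu^{m-1}:u\ge0,\ \|u\|_m=1\};$$
see [19]. Adjacency tensors of uniform hypergraphs are examples. The next result assumes nothing about irreducibility, a spectral gap, or the range of an eigenvector.

**Corollary 4.4.** *Let $\mathcal B\ne0$ be a symmetric nonnegative tensor with $N$ nonzero entries, and let $\varepsilon\in(0,1/2]$. With probability at least $2/3$, a number $\hat\rho$ with $\rho\le\hat\rho\le(1+\varepsilon)\rho$ can be computed in $m(n+N)\log^{O(1)}(n/\varepsilon)$ operations.*

*Proof.* We first observe that
$$x>0,\quad\mathcal Bx^{m-1}\le s\,x^{m-1}\quad\Longrightarrow\quad\rho\le s.\tag{4.10}$$
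Indeed, a maximizer $u$ satisfies $(\mathcal Bu^{m-1})_i=\rho u_i^{m-1}$ on its support. It suffices to compare the two relations at an index maximizing $u_i/x_i$.

Scale $\mathcal B$ so that its largest row sum is $1$. Then $1/n\le\rho\le1$. Put $\eta=\varepsilon/(2n)$. For $s\in[1/n,1]$, let $\mathcal A_s=s\mathcal I-\mathcal B$, where $\mathcal I$ is the diagonal unit tensor.

Suppose that $s\ge\rho+\eta$. The function $u^\top\mathcal A_su^{m-1}/m-\mathbf 1^\top u$ then attains its minimum on $\mathbb R^n_+$. By symmetry, a minimizer $u$ solves TCP$(\mathcal A_s,-\mathbf 1)$. Hence
$$\eta\|u\|_m^m\le u^\top\mathcal A_su^{m-1}=\mathbf 1^\top u\le n\|u\|_m .$$
It follows that $\mathbf 1\le y^*\le(n/\eta)\mathbf 1$. Thus Assumption 2.5 holds with $U=n/\eta$ and $\Theta=\emptyset$.

To test a value $s$, run Algorithm 4.1 with these parameters and accuracy $1/2$. Abort the run at an undefined operation or after twice the expected cost bound. Make $O(\log(n/\varepsilon))$ independent runs, and accept $s$ if one of them returns $x>0$ with $\mathcal A_sx^{m-1}\ge0$.

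Acceptance implies $\rho\le s$, by the first observation. If $s\ge\rho+\eta$, acceptance fails with probability at most $(\varepsilon/n)^C$, for any prescribed constant $C$. Bisect $[1/n,1]$ until the interval has length at most $\eta$. With probability at least $2/3$, its upper endpoint lies in $[\rho,\rho+2\eta]\subseteq[\rho,(1+\varepsilon)\rho]$. ∎

## 5 A Lower Bound for General Constant Vectors

The *$k$-cycle hypothesis* [2, 18] states that, for every $\tau>0$, there is a fixed $k$ such that cycles of length $k$ in directed graphs with $E$ edges cannot be detected in time $O(E^{2-\tau})$. We understand it to include randomized algorithms in the model of Section 2. The reduction below is unconditional.

**Theorem 5.1.** *Let $0<\tau<1$. Suppose that an algorithm finds an $\varepsilon$-least solution of every problem of order three that satisfies Assumption 2.5 with $\Theta=\{i:q_i>0\}$, in an expected number of $(n+N)^{2-\tau}\log^{O(1)}(U/\varepsilon)$ operations. Then, for every fixed $k\ge3$, directed cycles of length $k$ can be detected with probability at least $2/3$ in $E^{2-\tau}\log^{O(1)}E$ operations. The same conclusion holds if the algorithm computes $\operatorname{supp}x^*$ instead.*

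### 5.1 Construction

Assign each vertex at random to one of $k$ layers, and keep only the edges that go from one layer to the next, cyclically. A given $k$-cycle survives with probability at least $k^{-k}$. It therefore suffices to treat layered graphs
$$V_1\to V_2\to\cdots\to V_k\to V_1 .$$
After deleting isolated vertices, we may assume that $V_1=[T]$ and $1\le T,J\le E$, where $J=|V_k|$.

For $s\in V_1$ and $j\in V_k$, let $P_{js}$ be the number of paths of length $k-1$ from $s$ to $j$. Let $Q_{js}\in\{0,1\}$ indicate the edge $j\to s$. Then
$$c_t:=\sum_jP_{jt}Q_{jt}$$
is the number of $k$-cycles through $t$, and $\sum_{j,s}P_{js}\le E^k$. All row sums $P_{j\cdot},Q_{j\cdot}$ and column sums $P_{\cdot t},Q_{\cdot t}$ can be computed in $O(E)$ operations by passes through the layers. Put
$$W=4E^{2k+1},\qquad Z=2E^2W,\qquad\gamma=\frac1{16EW},\qquad\eta=\frac\gamma{4Z},\qquad K=\frac4\gamma .$$

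We describe the tensor in the variables $y=x^2$. Each row has the form $y_i\ge G_i(y)-q_i$, where $G_i$ is a nonnegative combination of other variables and of square roots of products of two other variables. Such rows define a Z-tensor of order three with unit diagonal.

There are *switch variables* $g_1,\dots,g_{T+1}$. The *middle variables* depend on them acyclically. Their rows are as follows, with the convention $L_0=R_{T+2}=0$:
$$L_s\ge L_{s-1}+g_s,\qquad R_s\ge R_{s+1}+g_s\qquad(s\in[T+1]),$$
$$z_s\ge L_s+R_{s+2}+g_s,\qquad\bar z_s\ge L_{s-1}+R_{s+1}+g_{s+1}\qquad(s\in[T]).$$
Each vertex $j\in V_2\cup\cdots\cup V_k$ has a variable $z_j$, which is at least the sum of the $z$-variables of its in-neighbors. For $j\in V_k$, we add the rows
$$u_j\ge z_j+(W-P_{j\cdot})L_{T+1},\qquad v_j\ge\sum_sQ_{js}\bar z_s+(2E-Q_{j\cdot})L_{T+1} .$$
The last middle variable satisfies
$$f\ge\sum_{j\in V_k}\sqrt{u_jv_j}.$$

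The *ideal values at stage $t\in[T+1]$* are obtained by setting $g_1=\dots=g_t=1$, setting the other switches to zero, and imposing equality in all middle rows. Each ideal value belongs to $\{0\}\cup[1,Z]$. For $t\le T$, they satisfy
$$z_s=t+[s=t],\qquad\bar z_s=t-[s=t],\qquad u_j=Wt+P_{jt},\qquad v_j=2Et-Q_{jt},$$
where $[s=t]$ is $1$ if $s=t$ and $0$ otherwise. Let $f_t$ be the ideal value of $f$.

**Lemma 5.2.** *Positive rational numbers $\theta_1,\dots,\theta_T$ with $O(\log E)$ bits can be computed in $E\log^{O(1)}E$ operations such that:*

(i) *$f_t\ge\theta_t+\gamma$ if $c_t=0$, and $f_t\le\theta_t-\gamma$ if $c_t\ge1$;*

(ii) *$f_t\le\theta_{t'}-\gamma$ whenever $t<t'\le T$.*

*Proof.* Put
$$\alpha_t=\sqrt{2Et},\qquad d_t=\alpha_t-\sqrt{2Et-1},\qquad\beta_t=\frac{d_t}{2\sqrt{Wt}} .$$
Since $1/(2\alpha_t)\le d_t\le1$, we have
$$4\gamma\le\frac1{4\alpha_t\sqrt{Wt}}\le\beta_t\le\frac12 .$$
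At stage $t$, we have $\sqrt{v_j}=\alpha_t-d_tQ_{jt}$. Taylor's theorem gives
$$0\le\sqrt{Wt}+\frac{P_{jt}}{2\sqrt{Wt}}-\sqrt{u_j}\le\frac{P_{jt}^2}{8(Wt)^{3/2}} .$$
Multiply by $\sqrt{v_j}$ and sum over $j$. With
$$\Phi_t:=\sqrt{Wt}\,(J\alpha_t-d_tQ_{\cdot t})+\frac{\alpha_tP_{\cdot t}}{2\sqrt{Wt}},$$
we obtain
$$0\le\Phi_t-\beta_tc_t-f_t\le\frac{\alpha_tE^{2k}}{8(Wt)^{3/2}}=\frac1{16\alpha_t\sqrt{Wt}}\le\frac{\beta_t}4 .$$
The numbers $\Phi_t$ and $\beta_t$ involve only the known sums. Choose a rational number
$$\theta_t\in[\Phi_t-\tfrac34\beta_t,\ \Phi_t-\tfrac12\beta_t].$$
This gives (i), and also $\theta_t\ge f_t-\frac38>0$.

From stage $t$ to a later stage $t'\le T$, every $u_j$ and every $v_j$ increases by at least $1$. Hence $f_{t'}\ge f_t+1$, and (ii) follows. ∎

We complete the construction by letting a successful test at stage $t$ turn on switch $t+1$. Let $r$ be the least positive integer with $(2KZ)^{2^{-r}}\le1+\eta$, so that $r=O(\log E)$. Introduce a variable $o$ and variables $h_{t,0},\dots,h_{t,r-1}$ for $t\in[T]$. The remaining rows are $o\ge1$, $g_1\ge1$, and
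$$h_{t,0}\ge K(f-\theta_t),\qquad h_{t,l}\ge\sqrt{h_{t,l-1}\,o}\quad(1\le l<r),\qquad g_{t+1}\ge\sqrt{h_{t,r-1}\,o}.$$
The resulting problem has $n,N=O(E\log E)$. All its data are rational numbers with $O(\log E)$ bits, and $\Theta$ consists of the variables $h_{t,0}$. Set $\varepsilon=\eta/n$.

### 5.2 Analysis of the reduction

*Proof of Theorem 5.1.* Let $t_*$ be the least $t$ with $c_t\ge1$, and put $t_*=T+1$ if there is none.

We first construct a feasible point $\bar y$. Set $o=1$. Give the switches and middle variables $1+\eta$ times their ideal values at stage $t_*$. Put
$$h_{t,0}=K\max\{f-\theta_t,0\},\qquad h_{t,l}=\sqrt{h_{t,l-1}} .$$
The middle rows hold by homogeneity. If $t_*\le t\le T$, then $f\le f_{t_*}+\gamma/4<\theta_t$ by Lemma 5.2. So all $h_{t,l}$ vanish, and the row of $g_{t+1}$ holds. If $t<t_*$, then $h_{t,0}\le2KZ$, and the row of $g_{t+1}$ holds by the choice of $r$. Thus $\bar y$ is feasible, and $y^*\le\bar y$.

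Next, let $y\ge0$ satisfy every row up to an additive error $\varepsilon$. We claim that
$$g_s\ge1-\eta\qquad\text{for all }s\le t_*.\tag{5.1}$$
This holds for $s=1$. Suppose that it holds for all $s\le t$.

Order the middle variables acyclically, and let $\hat y$ be their ideal values at stage $t$. Every positive $\hat y_i$ is at least $1$. By monotonicity and homogeneity, induction along the order shows that the $i$-th middle variable is at least $(1-\eta-i\varepsilon)\hat y_i$. Hence
$$y_i\ge(1-2\eta)\hat y_i\qquad\text{for every middle variable}.\tag{5.2}$$
If $t<t_*$, then $c_t=0$, and Lemma 5.2 gives
$$f\ge f_t-2\eta Z\ge\theta_t+\gamma/2 .$$
Therefore $h_{t,0}\ge2-\varepsilon\ge1$. Since $o\ge1-\varepsilon$, it follows successively that $h_{t,l}\ge1-(l+1)\varepsilon$ and
$$g_{t+1}\ge1-(r+1)\varepsilon\ge1-\eta .$$
This proves (5.1), and also (5.2) at stage $t_*$.

These lower bounds apply to $y^*$. Together with $y^*\le\bar y$, they show that every positive component of $y^*$ lies in $[1/2,\,2KZ]$. Thus Assumption 2.5 holds for an explicit $U=E^{O(k)}$.

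Finally, let $x$ be an $\varepsilon$-least solution; the vector $x^*$ is one. If the graph has a $k$-cycle, then $t_*\le T$, and the component $g_{T+1}$ of $x^2$ vanishes because $x^2\le\bar y$. If the graph has no $k$-cycle, this component is at least $1-\eta$ by (5.1). So one call to the algorithm decides the layered instance. Since $\log(U/\varepsilon)=O(\log E)$, the theorem follows. ∎

## 6 Conclusions

Under the range condition of Assumption 2.5, the sparsest solution of a Z-tensor complementarity problem can be approximated from below with logarithmically many sparse linear systems in each of at most $1+\nu$ phases. One phase suffices when $q\le0$, which gives a nearly linear algorithm. For general $q$ and order three, the $k$-cycle hypothesis rules out any smaller power of $\nu$ in the cost.

The algorithmic results are stated in real arithmetic, and their cost depends on $\log U$. We do not claim a bound in terms of the input length alone. For general $q$, the exact support is guaranteed only when $\varepsilon$ is small enough for the instance. The instances in Section 5 are sparse, and it remains open whether the factor $\nu$ is also necessary for dense tensors.
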